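# Streaming Curve Simplification under a Hard Vertex Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that records a trajectory often has room for only a fixed number of vertices. We study algorithms that read a polygonal curve in $\mathbb R^d$ once, for fixed $d$, and keep a curve with $\ell$ freely placed vertices that is close to it in the continuous Fréchet distance. The known streaming $(1+\varepsilon)$-approximation nearly doubles the number of vertices. Our main result is a deterministic $(1+\varepsilon)$-approximation with no resource augmentation. On a real RAM it needs $O^*(\ell)$ space and $O^*(\log\ell)$ amortized time per vertex, where $O^*$ hides powers of $\varepsilon^{-1}$ whose exponents depend on $d$.

We also bound what extra vertices can save. With $a\le\ell$ extra vertices, we store $O\big((\ell+\varepsilon^{-3d}\ell/(a+1))\,\varepsilon^{-1}\log\varepsilon^{-1}\big)+\varepsilon^{-O(d^2)}$ real numbers. For $d\ge3$, small $\varepsilon$ and $\ell\ge20(a+1)$, every randomized one-pass algorithm needs $\Omega\big(\varepsilon^{-(d-2)/2}\ell/(a+1)\big)$ bits. As an application, $L$-budget clustering of arbitrarily long curves can be approximated in $O^*(L)$ space without exceeding the budget.

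**Keywords and phrases** simplification, streaming algorithm, Fréchet distance, resource augmentation, space lower bound, clustering

## 1 Introduction

Movement data is often produced faster than it can be stored, so it has to be reduced while it arrives. The available storage then fixes the size of the result. We would like the best result of that size, computed in memory proportional to it.

Buchin et al. [5] formalize this goal for sets of curves as *$L$-budget clustering*, where all centers together have at most $L$ vertices. Their streaming algorithm uses $O^*(L)$ space if every input curve has complexity at most $L$. They shorten longer curves with the algorithm of Abam et al. [1], which takes quadratic space and doubles the budget. They point out that the budget may be a hard constraint, and they ask for a streaming $\ell$-simplification in $O(\ell)$ space.

For the discrete Fréchet distance, such algorithms were given by Driemel, Psarros and Schmidt [10] and by Filtser and Filtser [11]. For the continuous distance, Cheng, Huang and Jiang [8] reach $O^*(\ell)$ space and error factor $1+\varepsilon$, but they use up to $2\ell-2$ vertices. Simplifying their output again restores the budget, but only guarantees the factor $3+O(\varepsilon)$. The additional vertices arise because segments are chosen greedily and then joined by further segments. To avoid them, consecutive segments must meet, so each choice restricts the next. Even offline, the published polynomial-time algorithms with error factor $1+\varepsilon$ that we know for $d\ge3$ use additional vertices [7, 14].

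We show that a stream can be simplified with no additional vertex, error factor $1+\varepsilon$ and $O^*(\ell)$ space, in every fixed dimension (Theorem 9). On a real RAM, the bounds depend on neither the length nor the spread of the input. We cut the curve online into pieces, each of which receives exactly one output vertex. A constant-size sketch describes all ways to follow a piece with two edges. A constant number of partial solutions per piece then suffices for every continuation of the stream.

This constant is $\varepsilon^{-O(d)}$, and it multiplies $\ell$. In [8], and for the discrete distance in [11], the term exponential in $d$ is only additive. We prove that this difference is inherent. If $a$ extra vertices are allowed, our algorithm pays the exponential factor only $\ell/(a+1)$ times. For $d\ge3$, small $\varepsilon$ and $\ell\ge20(a+1)$, every algorithm needs $\Omega(\varepsilon^{-(d-2)/2}\ell/(a+1))$ bits (Theorem 12).

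**Overview.** Section 2 fixes the setting. Section 3 constructs the sketch. Sections 4 and 5 give the algorithms for a prescribed error and for a prescribed size. Section 6 proves the lower bound, and Section 7 returns to clustering.

## 2 Simplification

We write $\mathbf d_F$ for the continuous Fréchet distance and $\mathbf{cplx}$ for the number of vertices. Vertices may repeat. Simplifications are global and unrestricted, so all their vertices may lie anywhere in $\mathbb R^d$. As in [5], min–# and min–**d** denote the problems of attaining
$$\kappa(P,\delta)=\min\{\mathbf{cplx}(Q):\mathbf d_F(P,Q)\le\delta\},\qquad \mathrm{opt}(P)=\min\{\mathbf d_F(P,Q):\mathbf{cplx}(Q)\le\ell\}.$$

Guibas et al. [12] solve min–# offline in the plane. In $\mathbb R^d$ and with error $(1+\varepsilon)\delta$, van de Kerkhof et al. [14] obtain $2\kappa-2$ vertices. Cheng and Huang [7] obtain $(1+\gamma)\kappa$ vertices in polynomial time for fixed $\gamma>0$. Table 1 lists the streaming results.

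**Table 1** One-pass algorithms for min–**d** under the continuous Fréchet distance.

| Paper | Setting | Error factor | Vertices | Amortized time | Space |
|---|---|---|---|---|---|
| Abam et al. [1] | $\mathbb R^2$, vertex-restricted | $4\sqrt2+\varepsilon$ | $2\ell$ | $O^*(\ell)$ | $O^*(\ell^2)$ |
| Cheng et al. [8] | $\mathbb R^d$ | $1+\varepsilon$ | $2\ell-2$ | $O^*(\ell)$ | $O^*(\ell)$ |
| Theorem 9 | $\mathbb R^d$ | $1+\varepsilon$ | $\ell$ | $O^*(\log\ell)$ | $O^*(\ell)$ |

Throughout, $d\ge2$ is fixed, hidden constants may depend on $d$, and $\varepsilon$ is below a small constant depending on $d$. We prove error factors $1+O(\varepsilon)$ and then rescale $\varepsilon$. Unless stated otherwise, grid cells have side length $\varepsilon$.

Our real RAM can round to multiples or powers of a number and can find roots of polynomials of bounded degree. Upper bounds count stored real numbers, and we do not analyze their precision. The lower bound counts bits.

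Fréchet matchings can be cut and concatenated. We use three further facts.

- **(F1)** Moving each vertex of a curve by at most $\rho$ changes the curve by at most $\rho$ in $\mathbf d_F$. So a curve within distance $\rho$ of a segment is within $2\rho$ of its *chord*, the segment joining its endpoints.
- **(F2)** For a stored curve $Q$ and a threshold $\rho$, one can decide $\mathbf d_F(P,Q)\le\rho$ for a streamed $P$ in $O(\mathbf{cplx}(Q))$ space and time per vertex. One keeps a single row of the free-space diagram [3].
- **(F3)** Consider a Boolean formula in $n$ polynomial inequalities of bounded degree, with $O(d)$ existentially quantified variables and at most one free variable. In $n^{O(d)}$ time one can compute the feasible values of the free variable and, if there is one, a satisfying assignment [4].

## 3 Sketching straight curves

A curve is *straight* if it is within Fréchet distance 2 of a segment. Its subcurves are then straight as well. A *sketch* of a curve $W$ accepts or rejects each three-vertex curve $pqp'$. It is *correct* if it accepts whenever $\mathbf d_F(W,pqp')\le1$, and accepts only if $\mathbf d_F(W,pqp')\le1+O(\varepsilon)$.

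We maintain a correct sketch of a straight curve that arrives edge by edge. The construction borrows three ideas: tabulating grid queries [9, 11], keeping extreme points on parallel lines [2], and doubling the scale of a stream [6].

**Grid tables.** Let $R=1/\varepsilon$. The *grid table* of a curve runs (F2), with threshold $1+\sqrt d\,\varepsilon$, for all triples of grid points within distance $5R$ of its start. It accepts a query whose vertices are within $\sqrt d\,\varepsilon$ of those of a triple that currently passes. By (F1), this is a correct sketch while the curve stays within distance $4R$ of its start.

**Head, middle and tail.** Let $W$ be straight and start at the origin. Let $t_1$ be the first time it is at distance $R$ from the origin. At that time we fix orthonormal coordinates $x=(h(x),u(x))\in\mathbb R\times\mathbb R^{d-1}$ with $W(t_1)=(R,0)$.

The chord of $W$ starts at the origin and is within Fréchet distance 4 of $W$. Its slope $m^*\in\mathbb R^{d-1}$ therefore satisfies $|m^*|=O(\varepsilon)$. For points $x,y$ in this order on $W$, we have
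$$|u(x)-m^*h(x)|\le5,\qquad h(y)\ge h(x)-8.\tag{1}$$

Let $t_j$ be the first time with $h=jR$, and let $J$ be the largest index reached. Until $J=3$, the grid table of $W$ is a correct sketch. Afterwards we cut $W$ at $t_1$ and $t_{J-1}$ into a *head*, a *middle* $M$ and a *tail*. By (1), the grid tables of the head and the tail are correct.

**The pair table.** This table is started at $t_1$ and summarizes the middle. Let $D$ be the least number $2^iR$, $i\ge0$, that bounds all $h$-values seen so far. For $m\in\mathbb R^{d-1}$, let $m_D$ be $m$ with each coordinate rounded down to a multiple of $\varepsilon/D$.

The table holds a set of *slopes* in $(\varepsilon/D)\mathbb Z^{d-1}$. Initially these are the $\mu$ with $|\mu|R\le C$, for a large constant $C$. For a slope $\mu$, a *color* of a pair of points $(x,y)$ is a closed grid cell of $\mathbb R^{2d-1}$ that contains
$$(u(x)-\mu h(x),\;y-x).$$
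Each slope stores at most two pairs per color. A stored pair is never recolored. We also keep a set $V$ of recent points, which is initially empty.

> **Algorithm 1** Update Pair Table.
>
> **Data:** the next edge $e$, ending at $z$
> **Result:** the updated table
>
> 1. If $h(z)>D$, set $D'\leftarrow D$ and update $D$. The new slopes are the $\mu\in(\varepsilon/D)\mathbb Z^{d-1}$ for which $|u(z)-\mu h(z)|\le C$ and $\mu_{D'}$ was a slope. Each inherits the stored pairs of $\mu_{D'}$.
> 2. *Offer* all pairs $(x,y)$ such that $y\in e$, $h(y)\le h(x)+1$, and $x$ lies in $V$ or lies on $e$ no later than $y$.
> 3. For each slope and color, keep among the stored and offered pairs one with the smallest and one with the largest $h(x)$.
> 4. Update $V$ to hold one point of the curve from each visited grid cell, omitting points whose $h$-value is more than 9 below the maximum so far.

Call $(x,y)$ a *backward pair* if $x$ comes no later than $y$ on the curve and $h(y)\le h(x)$.

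▶ **Lemma 1.** *Algorithm 1 (Update Pair Table) needs $\varepsilon^{-O(d)}$ space and time. Every offered pair occurs in order on the curve and has $|x-y|=O(1)$. Every pair $(x,x)$ is offered, and every backward pair is within $O(\varepsilon)$ of an offered pair.*

**Proof.** The order holds by construction, and the bound on $|x-y|$ follows from (1). Every slope was tested at a point with $h>D/2$, so it is within $O(1/D)$ of $m^*$. Hence there are $O(\varepsilon^{1-d})$ slopes, and all colors lie within $O(1)$ of the origin. Also, $|V|=O(\varepsilon^{-d})$ by (1). The offered pairs form at most $|V|+1$ convex polygons of constant size. So step 3 consists of $\varepsilon^{-O(d)}$ linear programs of constant size.

A backward pair on a single edge is offered. If $x$ lies on an earlier edge than $y$, then by (1), $h(x)\ge h(y)$ is at most 8 below the maximum reached before the edge of $y$. So $V$ contains a point $x'$ from the cell of $x$, and $(x',y)$ is offered. ◀

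**The sketch.** We keep the grid table of the head and grid tables started at $t_{J-1}$ and $t_J$. We also keep the running pair table and its copies from the times $t_{J-1}$ and $t_J$. For this, it suffices to split an incoming edge at $t_1$ and at the last two times $t_j$ that it contains.

A curve *visits* $(x,y)$ if it has two points, in order and possibly equal, within distance 1 of $x$ and of $y$, respectively. For $J\ge3$, the sketch accepts $pqp'$ if it can be cut into consecutive parts $Q_1,\Gamma,Q_2$ such that

- the tables of the head and the tail accept $Q_1$ and $Q_2$, respectively,
- the vertices of $\Gamma$ are within distance 5 of the chord of $M$, and
- $\Gamma$ visits every pair stored in the pair table of $M$.

▶ **Theorem 2.** *For a straight curve, this sketch is correct and needs $\varepsilon^{-O(d)}$ space and time per edge. Acceptance is expressed by an existential formula with $O(d)$ variables and $\varepsilon^{-O(d)}$ polynomial inequalities of bounded degree.*

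**Proof.** The bounds follow from Lemma 1, since visiting one pair has a quantifier-free description of constant size. If $\mathbf d_F(W,pqp')\le1$, cutting the matching at $t_1$ and $t_{J-1}$ shows acceptance. Conversely, suppose that $J\ge3$ and that $pqp'$ is accepted. We must show $\mathbf d_F(M,\Gamma)\le1+O(\varepsilon)$.

*Step 1: the shape of $\Gamma$.* The first two conditions and (1) give $|u-m^*h|=O(1)$ at $p$, $q$ and $p'$. They also give $|h(p)|\le2$ and $h(p')\ge JR-10$. The part $\Gamma$ lies in the slab $R-5\le h\le(J-1)R+5$, and its endpoints are within $1+O(\varepsilon)$ of those of $M$.

So every edge of $pqp'$ that contributes to $\Gamma$ gains at least $R/2$ in $h$, and its slope is $O(\varepsilon)$. Thus $\Gamma$ is the graph, over an interval $[s_0,s_1]$, of an $O(\varepsilon)$-Lipschitz function $f:\mathbb R\to\mathbb R^{d-1}$ with at most two affine pieces.

The table of $M$ has $D<2(J-1)R$, so one contributing edge gains at least $D/5$. Its slope $m$ satisfies $|m-m^*|=O(1/D)$, with a constant independent of $C$. For every value $D'\le D$ that the scale has taken and all $0\le h\le D'$, we have $|(m-m_{D'})h|=O(\varepsilon)$. If $C$ is large enough, then all these $m_{D'}$ were slopes, each inheriting from the previous one. We use the colors that they assigned. For two pairs of equal color, the vectors
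$$(u(x)-mh(x),\;y-x)\tag{2}$$
differ by $O(\varepsilon)$.

*Step 2: from stored pairs to all pairs.* For $v\in\mathbb R^{d-1}$ and $z\in\mathbb R^d$, let
$$g(v,z)=\min_{s\le s'}\max\{|(s,v)|,\;|(s',v)-z|\}.$$
This function is Lipschitz. It is also convex, being a partial minimum of a convex function over a convex set. Put
$$\Phi(x,y)=g\big(f(h(x))-u(x),\;y-x\big).$$
This is the least radius with which the line $u=f(h(x))$ passes $x$ and then $y$. A stored pair is visited by $\Gamma$, and $f$ changes by $O(\varepsilon)$ over a distance $O(1)$. Hence stored pairs have $\Phi\le1+O(\varepsilon)$.

Let $(x,y)$ be an offered pair, and let $(x_-,y_-)$ and $(x_+,y_+)$ be the stored pairs of its color. Then $h(x_-)\le h(x)\le h(x_+)$. The function $\varphi(h)=f(h)-mh$ is constant on one of its pieces, so it moves monotonically along a line. Therefore $\varphi(h(x))$ is a convex combination of $\varphi(h(x_-))$ and $\varphi(h(x_+))$.

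We have $f(h(x))-u(x)=\varphi(h(x))-(u(x)-mh(x))$. By (2), the argument of $g$ for $(x,y)$ is therefore within $O(\varepsilon)$ of a convex combination of the arguments for the two stored pairs. So $\Phi(x,y)\le1+O(\varepsilon)$. By Lemma 1, the same holds for all backward pairs.

*Step 3: the matching.* Let $\rho=1+C'\varepsilon$ for a large constant $C'$. For $x$ on $M$, define
$$I(x)=\{s:|(s,f(h(x)))-x|\le\rho\}=[\alpha(x),\beta(x)].$$
By Step 2 for $(x,x)$, this interval contains $h(x)$. Its endpoints are continuous along $M$. The interval of the first point of $M$ contains $s_0$, and that of the last point contains $s_1$.

If $x$ precedes $y$, then $\alpha(x)\le\beta(y)$. This is trivial if $h(x)\le h(y)$. Otherwise it follows from Step 2, because $|f(h(x))-f(h(y))|=O(\varepsilon)$.

Moreover, $\alpha(x)\le s_1$ for all $x$. This is trivial if $h(x)\le s_1$. Otherwise take $x_+$ for the color of $(x,x)$, and a point $(s,f(s))$ of $\Gamma$ within distance 1 of $x_+$. Then
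$$s\le s_1<h(x)\le h(x_+)\le s+1.$$
By (2) and $|m|=O(\varepsilon)$, we get $|u(x)-u(x_+)|=O(\varepsilon)$. Hence $s\in I(x)$. Symmetrically, $\beta(x)\ge s_0$.

Let $s(y)$ be the maximum of $s_0$ and of $\alpha(x)$ over all $x$ up to $y$. This function is continuous and nondecreasing, starts at $s_0$, and lies in $I(y)\cap[s_0,s_1]$. Match $y$ to $(s(y),f(s(y)))$, and match the remainder of $\Gamma$ to the last point of $M$. All matched distances are at most $\rho+O(\varepsilon)$. ◀

## 4 Dynamic min–# simplification

We are given $\delta>0$ and scale so that $(1+\varepsilon)\delta=1$. Implicitly divide every edge of $P$ into equal parts of length at most $\varepsilon\delta$. We call the times of the division points, including the vertices, *marks*.

A *$k$-chain to $t$* is a curve $q_0\dots q_k$ together with marks $t_0\le\dots\le t_k=t$, where $t_0$ is the start of $P$, such that
$$\mathbf d_F(P[t_{i-1},t_i],\,q_{i-1}q_i)\le1\quad\text{for all }i.$$
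A curve with $k+1\ge2$ vertices within distance $\delta$ of $P$ is a $k$-chain to the end of $P$: move the time matched to each vertex back to a mark. By cutting and repeating vertices, a chain with at most $k$ edges yields a $k$-chain to the same or any earlier mark.

**Hinges.** A *hinge* is a curve $pqp'$ together with unit vectors $v,w$ such that $q\in p+\mathbb R_{\ge0}v$ and $p'\in q+\mathbb R_{\ge0}w$. In particular, an edge of length zero may have any direction. The hinge has *entry* $(p,v)$, *corner* $q$ and *exit* $(p',w)$. It is *terminal* if $q=p'$.

The algorithm cuts $P$ at marks $\tau_0\le\tau_1\le\dots$, where $\tau_0$ is the start. Piece $k$ is $P[\tau_{k-1},\tau_k]$. The last piece is *open*, and the others are *closed*.

For a mark $t\ge\tau_{k-1}$, split $P[\tau_{k-1},t]$ into its last edge $e$ and the preceding part $W$. Either may be a point. The algorithm will ensure that $W$ is straight for every $t$ that it considers. Let $A_k(t)$ be the set of hinges that can be cut into a part accepted by the sketch of $W$, followed by a part within Fréchet distance 1 of $e$.

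By Theorem 2, $A_k(t)$ contains all hinges within distance 1 of $P[\tau_{k-1},t]$. Each of its hinges is within distance $1+O(\varepsilon)\le2$ of that curve, and ends within distance 1 of $P(t)$.

**Classes.** Suppose piece $k$ is closed and straight, with endpoints $o,o'$. Put $\Lambda=|o-o'|+8$. A hinge of $A_k(\tau_k)$ is *early* if $|q-p|\le|q-p'|$, and *late* otherwise. Its *class* consists of this type, the grid cells of $p$ and $p'$, and the grid cell of $\Lambda w$ if it is early or of $\Lambda v$ if it is late. A class thus records the direction of the longer edge only.

▶ **Lemma 3.** *There are $O(\varepsilon^{-3d})$ classes. Let $H,H'$ be in the same class, let $(p,v)$ be the entry of $H$, and let $(p',w)$ be the exit of $H'$. Then one of $H,H'$ has its corner within $O(\varepsilon)$ of both rays $p+\mathbb R_{\ge0}v$ and $p'-\mathbb R_{\ge0}w$.*

**Proof.** The endpoints of a hinge are within distance 2 of $o$ and $o'$, and its corner is within distance 6 of the segment $oo'$. So both edges have length at most $\Lambda$. Each edge vector is within $O(1)$ of a nonnegative multiple of $o'-o$, and the longer edge has length at least $\Lambda/2-6$. Hence $\Lambda$ times its direction is within $O(1)$ of $o'-o$. This also holds trivially if $\Lambda=O(1)$. The count follows.

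Suppose the class is early. The corner of $H$ lies on the first ray. It is obtained by going back a distance $\lambda\le\Lambda$ from the exit of $H$. Going back $\lambda$ from the exit of $H'$ gives a point within $O(\varepsilon)$ of it. For a late class, the symmetric argument applies to $H'$. ◀

**Reachability.** Every hinge of $A_1(t)$ is *reachable*. A class of a closed piece $k$ is *live* if it contains a reachable hinge. A hinge of $A_{k+1}(t)$ is *reachable* if its entry equals the exit of a hinge in a live class of piece $k$. We call the latter hinge a *predecessor*. It need not be reachable itself. A mark $t$ is *good* for piece $k$ if $A_k(t)$ contains a reachable terminal hinge.

▶ **Lemma 4.** *Let piece $k$ be closed at a good mark $\tau_k$. Then $\tau_k$ is good for piece $k+1$. If a segment $yy'$ with direction $w$ is within distance 1 of $P[\tau_k,t]$, then $A_{k+1}(t)$ contains a reachable hinge with exit $(y',w)$.*

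**Proof.** Let $x$ be the end of a reachable terminal hinge of $A_k(\tau_k)$. This hinge stays reachable when we change its exit direction. So every hinge of $A_{k+1}(t)$ that starts at $x$ is reachable. Both $x$ and $y$ lie in the unit ball around $P(\tau_k)$. Hence $xyy'$ is within distance 1 of $P[\tau_k,t]$, and it gives the required hinge. For the first claim, take $t=\tau_k$ and $y=y'=x$. ◀

> **Algorithm 2** Insert Edge.
>
> **Data:** the next edge, ending at time $t$, and the index $k$ of the open piece
> **Result:** pieces such that $t$ is good for the open piece
>
> **while** $t$ is not good for piece $k$ **do**
> 1. Close piece $k$ at the last mark $\tau_k$ of this edge that is good for it.
> 2. Compute its live classes. For each, record one reachable hinge and, if $k>1$, a predecessor of that hinge.
> 3. Set $k\leftarrow k+1$.

Step 1 is well defined: the later of $\tau_{k-1}$ and the start of the edge is good. A piece is straight up to any good mark, so all sketched curves and all closed pieces are straight.

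At most two pieces are closed per edge. Indeed, suppose pieces $k$ and $k+1$ are closed on the same edge. By Lemma 4, a reachable hinge of piece $k+1$ exits at $P(\tau_{k+1})$ in the direction of the edge. The rest of the edge is then a reachable terminal hinge of piece $k+2$.

▶ **Lemma 5.** *The following hold for every $k$.*

*(a) If $A_k(t)$ is defined and $q_0\dots q_{k+1}$ is a $(k+1)$-chain to $t$ whose last edge has direction $w$, then $A_k(t)$ contains a reachable hinge with exit $(q_{k+1},w)$.*

*(b) If piece $k$ is closed, there is no $k$-chain to a mark after $\tau_k$.*

**Proof.** We use induction on $k$. For (a), first let $t_k\ge\tau_{k-1}$. If $k=1$, take the hinge $q_0q_1q_2$. If $k>1$, then $t_{k-1}\le\tau_{k-1}$ by (b) for $k-1$. Let $v$ be a direction of $q_{k-1}q_k$, and let $p$ be a point of this edge that is matched to $\tau_{k-1}$. Then $q_0\dots q_{k-1}p$ is a $k$-chain to $\tau_{k-1}$. By (a) for $k-1$, a reachable hinge of piece $k-1$ has exit $(p,v)$. The hinge $pq_kq_{k+1}$ with directions $v,w$ lies in $A_k(t)$, and it is therefore reachable.

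If $t_k<\tau_{k-1}$, cut the last edge at a point $y$ matched to $\tau_{k-1}$ and apply Lemma 4 to $yq_{k+1}$.

For (b), such a chain would yield a $k$-chain to the first mark $t$ after $\tau_k$. Repeat its last vertex. The first case of (a) then produces a reachable terminal hinge. So $t$ is good, contrary to the choice of $\tau_k$. ◀

▶ **Lemma 6.** *If the open piece has index $K$, the records yield a curve with $K+1$ vertices within distance $1+O(\varepsilon)$ of $P$.*

**Proof.** Let $H_K$ be a reachable terminal hinge at the current end of $P$. For $k=K-1,\dots,1$, let $H'_k$ be the predecessor found for $H_{k+1}$, and let $H_k$ be the recorded hinge in the class of $H'_k$. Let $G_k\in\{H_k,H_k'\}$ be the hinge given by Lemma 3, and let $G_K=H_K$. We output $q_0q_1\dots q_K$, where $q_0$ is the start of $G_1$ and $q_k$ is the corner of $G_k$.

For $1\le k<K$, let $(b,w)$ be the exit of $H'_k$, which is also the entry of $H_{k+1}$. Then $q_k$ is within $O(\varepsilon)$ of $b-\mathbb R_{\ge0}w$, and $q_{k+1}$ is within $O(\varepsilon)$ of $b+\mathbb R_{\ge0}w$. So $q_kq_{k+1}$ contains a point $b_k$ within $O(\varepsilon)$ of $b$. By the definition of classes, the end of $G_k$ and the start of $G_{k+1}$ are also within $O(\varepsilon)$ of $b$.

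Put $b_0=q_0$ and $b_K=q_K$. By (F1), each part $b_{k-1}q_kb_k$ is within $O(\varepsilon)$ of $G_k$, and hence within $1+O(\varepsilon)$ of piece $k$. Concatenating these matchings proves the claim. ◀

To save records, we may work in *runs* of $B$ pieces. When the $B$-th piece of a run is closed, we store the $B+1$ vertices given by Lemma 6 for that run. We then discard its records and restart at $\tau_B$. The output is the concatenation of the curves of all runs.

▶ **Theorem 7.** *Let $\delta>0$ and $B\in\{1,2,\dots\}\cup\{\infty\}$. In one pass we can maintain a curve within distance $(1+\varepsilon)\delta$ of the current prefix $P$ that has $n\le\kappa+\lfloor(\kappa-1)/B\rfloor$ vertices, where $\kappa=\kappa(P,\delta)$. We need $O(n+\min(n,B)\,\varepsilon^{-3d})+\varepsilon^{-O(d^2)}$ space and $\varepsilon^{-O(d^2)}$ amortized time per vertex. The value $n$ is always known and grows by $O(1)$ per input vertex. The curve can be reported in $O(n)$ time.*

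**Proof.** The error bound follows from Lemma 6, since an edge joining two runs has both ends within $1+O(\varepsilon)$ of the same point of $P$.

Let $\kappa\ge2$, and fix a $(\kappa-1)$-chain to the end of $P$. Suppose that a run starting at $\tau_0$ has closed $j\ge1$ pieces. Then at least $j$ interior vertices of the chain have their marks in $(\tau_0,\tau_j]$. Otherwise the part of the chain from $\tau_0$ to the first mark after $\tau_j$ has at most $j$ edges, contrary to Lemma 5(b).

With $r$ finished runs and $K$ pieces in the current run, we get $\kappa-2\ge rB+K-1$. Hence $r\le(\kappa-2)/B$ and $n=r(B+1)+K+1\le\kappa+r$.

For $\kappa=1$, we also keep those points of a grid of side $\varepsilon\delta/\sqrt d$ that are within distance 1 of all input vertices. We report one of them as long as any is left. Until then a 1-chain exists, so no piece is closed.

Algorithm 2 only consults the set $A_{k-1}(\tau_{k-1})$, its live classes, and the last two versions of the sketch of piece $k$. By Theorem 2, goodness and liveness are expressed by formulas as in (F3) of size $\varepsilon^{-O(d)}$. To find the last good mark, we leave the position on the edge free and round. By Lemma 3, a piece has $O(\varepsilon^{-3d})$ records. ◀

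## 5 Dynamic min–d simplification

Now the size is given, and the error must be guessed. We run many guesses in parallel and start large guesses from an earlier solution. This scheme comes from McCutchen and Khuller [13] and was used for simplification in [8, 11]. To make it fast, we work in batches and locate the relevant guesses by a coarse estimate. The estimate uses greedy deletion of vertices, in the spirit of [1].

▶ **Lemma 8.** *Let $\ell\ge2$. For a stored curve $Y$ with $n$ vertices, we can compute $y$ with $\mathrm{opt}(Y)\le y\le4\,\mathrm{opt}(Y)$ in $O(n\log n)$ time and $O(n)$ space. If $y=0$, we also obtain an optimal simplification.*

**Proof.** Let the *cost* of an interior vertex be its distance to the segment joining its neighbors. Deleting the vertex changes the curve by at most its cost.

A curve $Z$ with more than $\ell$ vertices has a vertex of cost at most $4\,\mathrm{opt}(Z)$. To see this, consider for each interior vertex the open subcurve between the midpoints of its two edges. There are more than $\ell-2$ such subcurves, and they are disjoint. So one of them is matched to part of a single edge of an optimal simplification. By (F1), its vertex is within $2\,\mathrm{opt}(Z)$ of the segment joining the midpoints. Scaling by 2 around the vertex gives the claim.

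Using a heap, we delete cheapest vertices of $Y$ until at most $\ell$ remain. The sums $E_j$ of the first $j$ costs satisfy $E_{j+1}\le E_j+4(\mathrm{opt}(Y)+E_j)$. So the total $E$ satisfies $\mathrm{opt}(Y)\le E\le5^n\mathrm{opt}(Y)$. This settles the case $E=0$.

Otherwise, say that $\delta$ *succeeds* if Theorem 7, with $B=\infty$ and constant $\varepsilon$, returns at most $\ell$ vertices. Success implies $\mathrm{opt}(Y)\le2\delta$, and failure implies $\mathrm{opt}(Y)>\delta$. Among the values $2^{-i}E$ with $0\le i\le3n+2$, the first succeeds and the last fails. Binary search finds a successful $\delta$ such that $\delta/2$ fails. We return $y=2\delta$. ◀

Let $0\le a\le\ell$ and $B=\lceil\ell/(a+1)\rceil$. An *instance* $\delta$ runs Theorem 7 with these parameters on some curve $P_\delta$. It *stops* as soon as it has more than $\ell+a$ vertices. By the choice of $B$, stopping implies $\kappa(P_\delta,\delta)>\ell$.

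We read the input in batches of $\ell$ vertices. We keep a curve $S$, initially empty, and two numbers $U$ and $E$, initially zero.

> **Algorithm 3** Insert Batch.
>
> **Data:** the next batch
> **Result:** a simplification $S$ and a bound $U$ on its error
>
> 1. Let $Y$ be $S$ followed by the batch. Compute $y$ by Lemma 8 and set $E\leftarrow\max(E,U+y)$.
> 2. If $E=0$, let $S$ be the simplification from Lemma 8 and return.
> 3. The *guesses* are the powers of $1+\varepsilon$ in $[E/14,E/\varepsilon]$. Delete all other instances. Feed the batch to the old instances that are still running, and start each new one on $Y$.
> 4. Let $\delta$ be the least guess that has not stopped. Let $S$ be its curve and set $U\leftarrow(1+3\varepsilon)\delta$.

▶ **Theorem 9.** *Let $d$ be fixed, $\ell\ge2$ and $0\le a\le\ell$. A deterministic one-pass algorithm on the real RAM can report, for every prefix $P$, a curve with at most $\ell+a$ vertices within distance $(1+\varepsilon)\,\mathrm{opt}(P)$ of $P$. It needs*
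$$O\Big(\Big(\ell+\frac{\ell}{a+1}\,\varepsilon^{-3d}\Big)\varepsilon^{-1}\log\varepsilon^{-1}\Big)+\varepsilon^{-O(d^2)}$$
*space and $O(\log\ell)+\varepsilon^{-O(d^2)}$ amortized time per vertex. A report takes at most $\ell$ times this time bound.*

**Proof.** We show that the following hold after each batch:
$$\mathbf d_F(S,P)\le U\le2\,\mathrm{opt}(P),\qquad\mathrm{opt}(P)\le E\le14\,\mathrm{opt}(P),\qquad\mathbf d_F(P_\delta,P)\le2\varepsilon\delta.$$
Here we regard $P_\delta$ as extended by every batch, even if its instance has stopped. Extending a curve does not decrease $\mathrm{opt}$. Appending the same vertices to two curves does not increase their distance.

Let $P$ now include the new batch, and let $U_0,E_0$ be the old values. Then $\mathbf d_F(Y,P)\le U_0\le2\,\mathrm{opt}(P)$, and so
$$\mathrm{opt}(P)\le U_0+y\le U_0+4(\mathrm{opt}(P)+U_0)\le14\,\mathrm{opt}(P).$$
This gives the second invariant and settles the case $E=0$. A new guess exceeds $E_0/\varepsilon$, so $U_0\le2E_0\le2\varepsilon\delta$. This gives the third invariant.

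The least power $\delta$ of $1+\varepsilon$ with $(1-2\varepsilon)\delta\ge\mathrm{opt}(P)$ is a guess. Its instance has not stopped, since $\mathrm{opt}(P_\delta)\le\delta$. Hence step 4 yields $\mathbf d_F(S,P)\le U\le(1+O(\varepsilon))\,\mathrm{opt}(P)$.

There are $O(\varepsilon^{-1}\log\varepsilon^{-1})$ guesses, and each reads at most $3\ell$ vertices per batch. The bounds now follow from Theorem 7 and Lemma 8. To report, we process the buffered vertices as a short batch. ◀

For $a=0$ there is no resource augmentation. For $a=\lfloor\gamma\ell\rfloor$ with fixed $\gamma\in(0,1]$, the space is $O(\ell\varepsilon^{-1}\log\varepsilon^{-1})$ plus a term independent of $\ell$. This is the form of the bound in [8], with $(1+\gamma)\ell$ vertices in place of $2\ell-2$.

## 6 A lower bound on the space

Let $d\ge3$ and $\ell\ge20(a+1)$. We construct a curve whose prefixes have many unrelated near-optimal simplifications. A later part of the curve decides which of them can be continued. We write points as $(x_1,x_2,z)$ with $z\in\mathbb R^{d-2}$.

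**The staircase.** Start with a curve $O_0\dots O_{\ell-1}$ in the plane $z=0$. Its side $O_g-O_{g-1}$ equals $e_2/\varepsilon$ for odd $g$ and $-e_1/\varepsilon$ for even $g$. At a corner $O_g$, the point $O_g+(-1)^gx$ has *local coordinates* $x$. In these coordinates, the two sides leave the corner in the directions $e_1$ and $e_2$.

**Gadgets.** For small $z$, let $\theta=1-\sqrt{1-|z|^2}$, and let $\nu(z)$ be the unit vector in direction $(1-\theta,1-\theta,2z)$. Put
$$q(z)=(-\theta,-\theta,z),\qquad c(z)=q(z)+\nu(z),\qquad c_0=(0.8,\,0.8,\,0).$$
Fix a constant $\eta>0$ such that the following hold for $|z|,|z'|\le\eta$:

- $|q(z)-q(z')|\le2|z-z'|$;
- $\langle\nu(z),c_0-q(z)\rangle\ge1.1$;
- $c_0$ and $c(z')$ are within distance 1 of both $q(z)+\frac34e_1$ and $q(z)+\frac34e_2$.

Such an $\eta$ exists because $\theta$ has derivative zero at the origin and the last two conditions hold strictly for $z=z'=0$. In local coordinates, the *gadget* of a set $Z=\{z_1,\dots,z_r\}$ is the curve
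$$(3,-1,0),\;c_0,\;c(z_1),\;c_0,\;\dots,\;c(z_r),\;c_0,\;(-1,3,0).$$
It replaces a corner and is traversed in the direction of the staircase.

Let $\sigma=C\sqrt\varepsilon$ for a large constant $C$. To *pin* a side with midpoint $\mu$, we insert a detour from $\mu$ back to $\mu$. It passes through the points $\mu\pm(1-\sigma)e_j$ for $j=3,\dots,d$.

**The input.** Let $\zeta_1,\dots,\zeta_N$ be the points of $10\sigma\mathbb Z^{d-2}$ of norm at most $\eta/2$. Then $N=\Theta(\varepsilon^{-(d-2)/2})$. Let $b$ be the first unit vector of $\mathbb R^{d-2}$, and let
$$n=\lfloor(\ell-2)/(2a+1)\rfloor-3.$$
Then $n\ge7$ and $n=\Theta(\ell/(a+1))$.

Choose $2a+1$ disjoint *blocks* of $n+3$ consecutive corners. Each block has its own matrix $X\in\{0,1\}^{N\times n}$ and its own index $i\le N$. Its first and last corners are left unchanged. Between them come $n$ *data corners* and then one *index corner*. The $g$-th data corner gets the gadget of $\{\zeta_j+\sigma X_{jg}b:j\le N\}$. The index corner gets the gadget of $\{\zeta_i\}$. We pin every side that joins two gadgets, and we call the resulting curve $P$.

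▶ **Lemma 10.** $\mathrm{opt}(P)\le1+O(\varepsilon)$.

**Proof.** In each gadget, take the $z\in Z$ that belongs to the index $i$ of the block. Move the corner of the staircase to the point with local coordinates $q(z)$. The resulting curve has $\ell$ vertices. Near this corner, its edges are within $O(\varepsilon)$ of the rays from $q(z)$ in the directions $e_1$ and $e_2$.

The point $(3,-1,0)$ is at distance 1 from the point $(3,-\theta,z)$ of the first ray. Match the subsequent gadget vertices before $c(z)$ to $q(z)+\frac34e_1$, and match $c(z)$ to $q(z)$. Continue symmetrically on the second ray.

On a pinned side, the midpoint of the new edge is at distance $|q(z)-q(z')|/2\le\sigma$ from $\mu$, where $z,z'$ are the choices at its two ends. Match the whole detour to this midpoint. Linear interpolation completes the matching. ◀

▶ **Lemma 11.** *There is a decoding rule, independent of the matrices and indices, with the following property. From any curve $Q$ with at most $\ell+a$ vertices and $\mathbf d_F(P,Q)\le1+O(\varepsilon)$, it recovers row $i$ of $X$ in at least $a+1$ blocks.*

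**Proof.** The curve $P$ is within distance 4 of the staircase, so $Q$ is within distance 6. By (F1), the part of the staircase within distance 50 of a corner cannot be matched to a single segment. So we can assign to every corner its own interior vertex of $Q$, matched to this part. At most $a$ interior vertices are unassigned. Hence in at least $a+1$ blocks, the assigned vertices are consecutive on $Q$.

Fix such a block and a gadget in it. Let $p=(p_1,p_2,p_z)$ be its vertex in local coordinates. The two edges at $p$ are the only edges of $Q$ near this corner, and their directions are within $O(\varepsilon)$ of $e_1$ and $e_2$.

For a large constant $T$, the curve $P$ passes within $O(\varepsilon)$ of $(T,-1,0)$ and of $(-1,T,0)$. Each of these points is near only the edge in the corresponding direction. Therefore
$$|(p_2+1,p_z)|\le1+O(\varepsilon),\qquad|(p_1+1,p_z)|\le1+O(\varepsilon).$$
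Take the inner products of these two vectors with the unit vector $(1-\theta,z)$ and add them. This gives
$$\langle\nu(z),\,p-q(z)\rangle\le O(\varepsilon)\quad\text{for all }|z|\le\eta.\tag{3}$$

The vertex $p$ is within $1+O(\varepsilon)$ of a point $x$ of $P$. Near the corner, every edge of $P$ that is not incident to some $c(z)$ has $x_1+x_2\ge1.6$. By (3) for $z=0$, such an edge is at distance at least $1.6/\sqrt2-O(\varepsilon)>1.1$ from $p$. So $x=c(z)+\lambda(c_0-c(z))$ for some $z\in Z$ and $\lambda\in[0,1]$. Now (3) gives
$$\langle\nu(z),x-p\rangle\ge1+\lambda/10-O(\varepsilon).$$
Since $|x-p|\le1+O(\varepsilon)$, we get $\lambda=O(\varepsilon)$ and $|x-p-\nu(z)|^2=O(\varepsilon)$. Thus $|p-q(z)|=O(\sqrt\varepsilon)$. The hidden constant does not depend on $C$, so we can choose $C$ such that $|p_z-z|\le\sigma/4$.

Next consider a pinned side of the block. The only edge of $Q$ near $\mu$ passes within $1+O(\varepsilon)$ of all points $\mu\pm(1-\sigma)e_j$. Its direction is within $O(\varepsilon)$ of that of the side. So each $z$-coordinate of its midpoint has absolute value at most $\sigma+O(\varepsilon)$.

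Local coordinates change sign from one corner to the next. Hence the local vectors $p_z$ at the two ends of this edge differ by at most $3\sigma$ in each coordinate. For different points $\zeta_j$, they would differ by more than $8\sigma$ in some coordinate. So all gadgets of the block use the same $\zeta_j$, and the index corner forces $j=i$.

To decode $X_{ig}$, take the vertex of $Q$ nearest to the $g$-th data corner and round its $p_z$ to the nearest point of the form $\zeta_j$ or $\zeta_j+\sigma b$. ◀

▶ **Theorem 12.** *Let $d\ge3$ be fixed, let $\varepsilon$ be sufficiently small, and let $a\ge0$ and $\ell\ge20(a+1)$. Suppose that at the end of every stream $P$, a randomized one-pass algorithm outputs with probability at least $2/3$ a curve with at most $\ell+a$ vertices within distance $(1+\varepsilon)\,\mathrm{opt}(P)$ of $P$. Then it needs*
$$\Omega\Big(\frac{\ell}{a+1}\,\varepsilon^{-(d-2)/2}\Big)$$
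*bits of memory, even if all input coordinates are integers with $O(\log(\ell/\varepsilon))$ bits.*

**Proof.** Rounding the vertices of $P$ to the grid changes all distances by $O(\varepsilon)$, so Lemmas 10 and 11 apply to the output for the rounded curve. Scaling by $1/\varepsilon$ makes the coordinates integers.

Choose all matrices and indices independently and uniformly. With probability at least $2/3$, more than half of the blocks are decoded correctly. So some fixed block is decoded correctly with probability at least $1/3$. Fix the other blocks and the random bits of the algorithm so that this remains true.

Let $\Pi$ be the memory content just before the index corner of this block is read. It depends only on $X$, and the output depends only on $\Pi$ and $i$. So each row $X_j$ can be guessed from $\Pi$ with some probability $\pi_j$, where $\sum_j\pi_j\ge N/3$. By Fano's inequality, the mutual information satisfies $I(X_j;\Pi)\ge\pi_jn-1$. The rows are independent, so the entropy of $\Pi$ is at least
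$$I(X;\Pi)\ge\sum_jI(X_j;\Pi)\ge N(n/3-1)=\Omega(Nn).\qquad◀$$

These curves have $O(N\ell)$ vertices. For $a=0$, the bound is therefore linear in the number of input vertices.

## 7 Dynamic $L$-budget clustering

Theorem 7 removes the need to bound the complexity of the input curves in [5]. Let curves arrive one after another, each vertex by vertex. Let $r^*$ be the least radius with which centers of total complexity at most $L$ cover them. We combine the charging argument of [5, Theorem 6] with the restarts of [13].

The *test* for radius $\delta$ keeps a set of centers. While reading a curve, it runs Theorem 7 with $B=\infty$. It also runs (F2) against every center, with threshold $(3+\varepsilon)\delta$. If no center is that close to the finished curve, the simplification becomes a new center. The test *fails* when the current simplification, or the set of centers, has more than $L$ vertices.

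▶ **Theorem 13.** *Let $d$ be fixed and let $r_0>0$ be given. For curves of arbitrary complexity, one pass suffices to provide, after each curve, centers of total complexity at most $L$ with radius at most $(3+\varepsilon)\max(r^*,r_0)$. This takes $O^*(L)$ space and, for $n$ input vertices, $O^*(nL+L^2\log(2+r^*/r_0))$ time on the real RAM.*

**Proof.** Two curves that create centers in a test are more than $2\delta$ apart. In a clustering of radius $\delta$ they therefore have different centers. By Theorem 7, each of these centers is at least as complex as ours. So a test fails only if the optimal radius of its input, with the current curve completed, exceeds $\delta$.

Let $j$ be least with $(1+\varepsilon)^j\ge1/\varepsilon$. Start tests for $r_0(1+\varepsilon)^i$ with $0\le i<j$. Replace a failed test $\delta$ by the test $\delta'=(1+\varepsilon)^j\delta$. The new test reads the old centers, then the simplification of the unfinished prefix if there is one, and then whatever the old test had not yet read. The centers and the simplification have $O(L)$ vertices, and no more than the part that they replace. So repeated failures keep the backlog in $O(L)$.

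By induction, each curve in the input of a test $\delta$ is within $4\varepsilon\delta$ of a true input curve, and vice versa. Indeed, $4\varepsilon\delta+(3+\varepsilon)\delta\le4\delta\le4\varepsilon\delta'$. So no test with $(1-4\varepsilon)\delta\ge r^*$ has failed.

The least current test thus has $\delta\le(1+O(\varepsilon))\max(r^*,r_0)$. Its centers cover the input with radius $(3+5\varepsilon)\delta$. Each vertex costs $O^*(L)$ time, and there are $O^*(\log(2+r^*/r_0))$ failures. ◀

## 8 Conclusion

In fixed dimension, a curve can be simplified in one pass with nearly optimal error, within a hard budget of $\ell$ vertices and in space linear in $\ell$. For $d\ge3$ and $a+1\le\ell/20$, the term $\varepsilon^{-\Theta(d)}\ell/(a+1)$ describes the memory needed to get by with only $a$ extra vertices.

The upper and lower bounds still differ in the constant in the exponent, and they count real numbers and bits, respectively. We have no corresponding lower bound in the plane. We also do not address the question of $L$-budget median clustering from [5].
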